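\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,algpseudocode}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Algorithm}[Theorem]{{\bf Algorithm}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Remark}[Theorem]{{\bf Remark}}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A safeguarded Jacobi-type method for tensor diagonalization]{A safeguarded Jacobi-type method for orthogonal tensor diagonalization converges to a strict local maximizer for almost every tensor}
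\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A69, 65F25, 65K10}
\keywords{Jacobi-type methods, convergence, tensor diagonalization, saddle points, monodromy}

\begin{abstract}
For a real $n\times\cdots\times n$ tensor of order $d\geq3$ we study the cyclic Jacobi-type method that maximizes the sum of squares of the diagonal entries. We give a $4\times4\times4$ tensor on which the method of Begovi\'c Kova\v c has no stationary accumulation point, so its convergence theorem needs a different pivot condition. We propose a test of constant cost that damps a rotation when its subproblem is nearly flat. With this test the iterates converge to a stationary point for every tensor, starting point and cyclic ordering. For a fixed starting point and almost every tensor, all but finitely many rotations are the exact Jacobi rotations, the convergence is linear, and the limit is a strict local maximizer. Without any test the same holds for almost every tensor, unless every cycle contains a rotation by an angle bounded away from zero.
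\end{abstract}

\maketitle

\section{Introduction}

The singular value decomposition brings every matrix to diagonal form by orthogonal transformations. A tensor $\calA$ of order $d\geq3$ usually has no such form. A natural substitute is a Tucker decomposition
$$\calA=\calS\times_1U_1\times_2U_2\cdots\times_dU_d$$
with orthogonal factors, chosen so that the diagonal of the core carries as much of the norm as possible,
\begin{equation}\label{max}
f(U_1,\ldots,U_d)=\|\diag(\calS)\|^2\rightarrow\max.
\end{equation}

Moravitz Martin and Van Loan~\cite{MMVL} proposed a Jacobi-type method for~\eqref{max} with $d=3$. Begovi\'c Kova\v c~\cite{B} introduced a method that rotates in one mode at a time, by the exact optimal angle. It uses a gradient-based pivot condition modeled on~\cite{IAVD}. The main result of~\cite{B}, Theorem~3.1, states that all accumulation points of the iterates are stationary. The method was recently implemented for arbitrary $d$ in~\cite{HPC}. There the pivot condition was found to dominate the running time, and it was noted that convergence without it is unproved.

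More is known for related algorithms. Li, Usevich and Comon~\cite{LUC} proved convergence to a single point for gradient-based and proximal Jacobi methods on symmetric tensors, and local linear rates were obtained in~\cite{ULC}. Sheng, Li and Ni~\cite{SLN} treated several independent factors, with an unconditional convergence result for a proximal variant. Hu and Ye~\cite{HY} proved that an alternating polar decomposition method with an adaptive proximal correction always converges, and does so linearly for a generic tensor. See~\cite{LWY} for a recent method of the same kind. The global results in these papers are of first order: they allow the limit to be a saddle point.

In this paper we first observe that \cite[Theorem~3.1]{B} fails for some tensors (Theorem~\ref{tm:example}). Hence a stronger theorem for all tensors requires a change in the algorithm. We keep the cyclic ordering and the rotation formula, and replace the pivot condition by a test on the four entries that determine the angle. For this algorithm, for equal mode sizes $n\geq2$, any order $d\geq3$ and any cyclic ordering, Theorem~\ref{tm:main} gives the following.
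\begin{itemize}
\item[(i)] For every tensor and starting point, the whole sequence converges to a stationary point.
\item[(ii)] For almost every tensor and every starting point, the test intervenes finitely often and the convergence is R-linear.
\item[(iii)] For a fixed starting point, such as the identity, and almost every tensor, the limit is a \emph{strict local maximizer}.
\end{itemize}
Theorem~\ref{tm:plain} treats the method with no test at all. For a fixed starting point and almost every tensor it also converges linearly to a strict local maximizer, unless every cycle contains an angle bounded away from zero. We do not know whether this last alternative has measure zero.

The proofs of (i) and (ii) adapt known tools: the \L ojasiewicz inequality, as in~\cite{AMA,LUC,SLN}, and generic nondegeneracy, as in~\cite{HY}. The main contribution is (iii). The usual saddle avoidance argument~\cite{Lee,MB} needs an iteration map under which preimages of null sets are null. A cycle of exact rotations does not have this property, because it sends every tensor into a fixed hypersurface. The result of~\cite{LZT} on exact alternating minimization concerns two blocks with strongly convex subproblems. In our case there are many blocks, the subproblems can be flat, and the iteration has many analytic branches. We show by a monodromy argument that, over the complex numbers, all branches with the same shifts form one connected manifold. It follows that no initial part of a run loses more dimensions than a long run near a saddle does. This is enough to pull back the null sets that matter.

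Section~\ref{sec:agm} describes the algorithm and Section~\ref{sec:cvg} contains the convergence results. The counterexample is in Section~\ref{sec:example}. Two special classes of tensors are discussed in Section~\ref{sec:special}.

\section{Orthogonal tensor decomposition}\label{sec:agm}

\subsection{Preliminaries and notation}

Mode-$m$ products are defined as in~\cite{KB}. Throughout, $n\geq2$ and $d\geq3$. Let $\TT$ be the space of real $n\times\cdots\times n$ tensors of order $d$, and let $\TT_\CC$ be its complexification. Unmarked norms are Frobenius norms. The terms \emph{null} and \emph{almost every} refer to Lebesgue measure, taken in local coordinates on a manifold.

The group $G=O_n\times\cdots\times O_n$, with $d$ factors, has dimension $N=dn(n-1)/2$. For $X=(U_1,\ldots,U_d)\in G$ we write
$$\calA\cdot X=\calA\times_1U_1^T\cdots\times_dU_d^T,$$
so that $(\calA\cdot X)\cdot Y=\calA\cdot(XY)$. We call $\calA\cdot X$ the \emph{core} at $X$.

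A \emph{pivot triple} is $\nu=(m,p,q)$ with $1\leq m\leq d$ and $1\leq p<q\leq n$. There are $N$ of them. Let $R(p,q,\phi)$ be the plane rotation with the block
$\left[\begin{smallmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{smallmatrix}\right]$
in rows and columns $p,q$. By $R_\nu(\phi)\in G$ we denote the element with $R(p,q,\phi)$ in mode $m$ and the identity in the other modes.

\subsection{Problem description}

We maximize $f(X)=\|\diag(\calA\cdot X)\|^2$ over $G$, one rotation at a time. For a tensor $\calS$ and $\nu=(m,p,q)$ set
$$\sigma_p=\calS_{p\ldots p},\qquad x_\nu=\calS_{p\ldots pqp\ldots p},\qquad y_\nu=\calS_{q\ldots qpq\ldots q},$$
where the exceptional index is in position $m$. Since $d\geq3$, the $n+2N$ entries $\sigma_l,x_\nu,y_\nu$ occupy distinct positions. Define
\begin{equation}\label{alphabeta}
\alpha_\nu=\sigma_p^2+\sigma_q^2-x_\nu^2-y_\nu^2,\qquad \beta_\nu=2(\sigma_px_\nu-\sigma_qy_\nu),\qquad \zeta_\nu=\alpha_\nu+\ii\beta_\nu.
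\end{equation}
Expanding the product shows that
\begin{equation}\label{factor}
\alpha_\nu\pm\ii\beta_\nu=\big[(\sigma_p+y_\nu)\pm\ii(x_\nu+\sigma_q)\big]\big[(\sigma_p-y_\nu)\pm\ii(x_\nu-\sigma_q)\big].
\end{equation}
In particular, $|\zeta_\nu|\leq\|\calS\|^2$ for real $\calS$.

The rotation $R_\nu(\phi)$ changes two diagonal entries. They become $\sigma_p\cos\phi+x_\nu\sin\phi$ and $\sigma_q\cos\phi-y_\nu\sin\phi$. Therefore, with $\calS=\calA\cdot X$,
\begin{equation}\label{h}
f(XR_\nu(\phi))-f(X)=\tfrac12\big(\re(\zeta_\nu e^{-2\ii\phi})-\alpha_\nu\big).
\end{equation}
The \emph{exact} Jacobi angle is thus $\phi=\frac12\arg\zeta_\nu$. We take $\arg$ in $(-\pi,\pi]$ and set $\arg0=0$.

\subsection{Jacobi-type algorithm}

A \emph{cyclic ordering} is an $N$-periodic sequence $\nu_1,\nu_2,\ldots$ in which each triple occurs once per period. The steps $sN<k\leq(s+1)N$ form \emph{cycle} $s$, for $s\geq0$. The orderings of~\cite{B} are those in which the triples with the same pair $(p,q)$ are consecutive, in increasing order of $m$.

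Let $\Lambda_m$ be the skew-symmetric matrix with $(\Lambda_m)_{qp}=\frac12\beta_{(m,p,q)}$. The method of~\cite[Algorithm~2.1]{B} applies the exact rotation if
\begin{equation}\label{oldpivot}
|\beta_\nu|\geq\eta\|\Lambda_m\|_2,
\end{equation}
where $0<\eta\leq2/n$, and skips it otherwise. This condition still permits a large rotation with an arbitrarily small gain when $|\zeta_\nu|$ is small. We therefore test $|\zeta_\nu|$ itself.

\begin{Algorithm}\label{agm}
\hrule\vspace{1ex}
\emph{Safeguarded Jacobi-type algorithm}
\vspace{0.5ex}\hrule
\begin{algorithmic}
\State \textbf{Input:} $\calA\in\TT$, $X_0\in G$, $\tau>0$, a cyclic ordering.
\State $\calA^{(0)}=\calA\cdot X_0$
\For{$s=0,1,2,\ldots$}
\State $\tau_s=\tau/\log(s+2)$
\For{$k=sN+1,\ldots,(s+1)N$}
\State $\zeta_k=\zeta_{\nu_k}(\calA^{(k-1)})$
\State $t_k=0$ if $|\zeta_k|\geq\tau_s$, and $t_k=2\tau_s$ otherwise
\State $\phi_k=\frac12\arg(\zeta_k+t_k)$
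\State $X_k=X_{k-1}R_{\nu_k}(\phi_k)$, \ $\calA^{(k)}=\calA^{(k-1)}\cdot R_{\nu_k}(\phi_k)$
\EndFor
\EndFor
\end{algorithmic}
\hrule
\end{Algorithm}

A few comments are in order.
\begin{itemize}
\item We call $t_k$ the \emph{shift}. A step with $t_k=0$ is exact. In both cases $|\zeta_k+t_k|\geq\tau_s$.
\item A shifted step maximizes~\eqref{h} minus $t_k\sin^2\phi$. It is a proximal step of the kind used in~\cite{LUC,SLN}. The idea of adding a proximal term only to nearly degenerate subproblems is taken from~\cite{HY}.
\item The parameter $\tau$ may be arbitrarily small. Setting $\tau=0$ gives the \emph{plain method}, in which every step is exact. It is the method of~\cite{B} with $\eta=0$.
\end{itemize}

\section{Convergence results}\label{sec:cvg}

\subsection{Gradient and Hessian of the objective function}

The vectors $X\dot R_\nu(0)$ form an orthogonal basis of the tangent space of $G$ at $X$, and each has norm $\sqrt2$. By~\eqref{h}, the derivative of $f$ along $X\dot R_\nu(0)$ is $\beta_\nu(\calS)$, where $\calS=\calA\cdot X$. Writing $\beta=(\beta_\nu)_\nu$, we get $\|\nabla f(X)\|=\|\beta(\calS)\|/\sqrt2$.

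For $\xi\in\RR^N$ let $E(\xi)=\sum_\nu\xi_\nu\dot R_\nu(0)$, and define $J_\calS:\RR^N\to\TT$ by
$$J_\calS\xi=\frac{d}{dt}\Big|_{t=0}\calS\cdot\exp(tE(\xi)).$$
If $\beta(\calS)=0$, the Hessian of $\xi\mapsto f(X\exp E(\xi))$ at zero is the symmetric matrix
\begin{equation}\label{hessian}
H=D\beta(\calS)\,J_\calS,\qquad H_{\nu\nu}=-2\alpha_\nu(\calS).
\end{equation}
It depends only on the core. We call a core with $\beta=0$
\begin{itemize}
\item \emph{rotation-maximal} if all $\alpha_\nu\geq0$; by~\eqref{h}, this says that no single rotation increases $f$;
\item \emph{regular} if all $\alpha_\nu>0$ and $H$ is nonsingular;
\item a \emph{regular saddle} if it is regular and $H$ has a positive eigenvalue.
\end{itemize}

\subsection{Convergence theorem}

\begin{Theorem}\label{tm:main}
Let $n\geq2$, $d\geq3$ and $\tau>0$, and fix a cyclic ordering. Let $(X_k)$ be generated by Algorithm~\ref{agm}.
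\begin{itemize}
\item[(i)] For every $\calA$ and $X_0$ we have $\sum_k|\phi_k|<\infty$, and $X_k$ converges to a stationary point $X_*$ of $f$ whose core is rotation-maximal. Moreover, $\|X_k-X_*\|=O(k^{-\gamma})$ for some $\gamma>0$.
\item[(ii)] There is a null set $\calE\subset\TT$, depending only on $n$ and $d$, such that for $\calA\notin\calE$ and every $X_0$ only finitely many steps are shifted, and $\|X_k-X_*\|=O(\rho^k)$ for some $\rho\in(0,1)$.
\item[(iii)] Fix $X_0$. For almost every $\calA$ the Hessian of $f$ at $X_*$ is negative definite. In particular, $X_*$ is a strict local maximizer of $f$.
\end{itemize}
The numbers $\gamma$, $\rho$ and the implied constants may depend on the input.
\end{Theorem}

\begin{Theorem}\label{tm:plain}
Let $n\geq2$ and $d\geq3$, and fix $X_0$ and a cyclic ordering. For almost every $\calA$, the plain method has one of the following two properties.
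\begin{itemize}
\item[(a)] The iterates converge R-linearly to a strict local maximizer of $f$.
\item[(b)] There is $\delta>0$ such that every cycle contains a step with $|\phi_k|\geq\delta$.
\end{itemize}
\end{Theorem}

Lemmas~\ref{lm:cycle}--\ref{lm:capture} deal with convergence and its rate. Lemma~\ref{lm:local} shows that a saddle attracts only a null set of nearby cores. Lemmas~\ref{lm:connected}--\ref{lm:pullback} carry this back to the input tensor. We write
$$Y_s=X_{sN},\qquad \ell_s=\sum_{k=sN+1}^{(s+1)N}|\phi_k|.$$
Since $\|X_k-X_{k-1}\|\leq\sqrt2|\phi_k|$, the iterates of cycle $s$ stay within $\sqrt2\ell_s$ of $Y_s$. The letters $c,c',C$ denote positive constants independent of $s$ and $k$.

\begin{Lemma}\label{lm:cycle}
Let $\tau\geq0$. The sequence $f(X_k)$ is nondecreasing, and the following hold.
\begin{itemize}
\item[(a)] If $|\zeta_k+t_k|\geq a$ throughout cycle $s$, then $f(Y_{s+1})-f(Y_s)\geq\frac{4a}{\pi^2N}\ell_s^2$.
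\item[(b)] $\|\nabla f(Y_s)\|\leq C\ell_s$.
\item[(c)] If $Y_s\to\overline X$ and $\ell_s\to0$ along a subsequence, then $\calA\cdot\overline X$ is rotation-maximal.
\end{itemize}
\end{Lemma}

\begin{proof}
Substituting $\zeta_k=|\zeta_k+t_k|e^{2\ii\phi_k}-t_k$ into~\eqref{h} gives
$$f(X_k)-f(X_{k-1})=(|\zeta_k+t_k|+t_k)\sin^2\phi_k.$$
Monotonicity follows. So does (a), by $|\sin\phi_k|\geq2|\phi_k|/\pi$ and the Cauchy--Schwarz inequality.

Next,
$$|\beta_{\nu_k}(\calA^{(k-1)})|=|\zeta_k+t_k|\,|\sin2\phi_k|\leq2(\|\calA\|^2+2\tau_0)|\phi_k|.$$
Every triple occurs in cycle $s$, and $X\mapsto\beta(\calA\cdot X)$ is Lipschitz on $G$. This proves (b).

In (c), part (b) gives $\beta(\calA\cdot\overline X)=0$. Suppose that $\alpha_\nu(\calA\cdot\overline X)<0$. For the steps with $\nu_k=\nu$ in the selected cycles, $\zeta_k+t_k$ tends to this negative number. Then $|\phi_k|\to\pi/2$, which contradicts $\ell_s\to0$.
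\end{proof}

\begin{Lemma}\label{lm:generic}
There is a null set $\calE\subset\TT$ such that, for $\calA\notin\calE$, every rotation-maximal core $\calA\cdot X$ is regular.
\end{Lemma}

\begin{proof}
For $I\subseteq\{1,\ldots,n\}$ let $\calZ_I$ be the set of tensors such that $\sigma_l=0$ exactly for $l\in I$, $\beta=0$, and $x_\nu=y_\nu=0$ whenever $p,q\in I$. By~\eqref{alphabeta}, every rotation-maximal core lies in some $\calZ_I$. Each triple imposes one or two independent linear conditions on its own entries $(x_\nu,y_\nu)$. Hence $\calZ_I$ is a manifold of codimension at least $N+|I|$.

On $\calZ_\emptyset$ the derivative $D\beta$ is onto, and its kernel is the tangent space. There we can write $(x_\nu,y_\nu)=w_\nu(\sigma_q,\sigma_p)$ with free parameters $w_\nu$, and then $\alpha_\nu=(\sigma_p^2+\sigma_q^2)(1-w_\nu^2)$. So the subset of $\calZ_\emptyset$ where $\alpha_\nu=0$ has codimension $N+1$ in $\TT$.

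Let $\Gamma(\calS,X)=\calS\cdot X^{-1}$. Since $\dim G=N$, the set $\Gamma(\calZ\times G)$ is null for each manifold $\calZ$ of codimension greater than $N$. Let $\calE$ be the union of these sets for the finitely many such manifolds found above, together with the critical values of $\Gamma$ on $\calZ_\emptyset\times G$. By Sard's theorem, $\calE$ is null.

Let $\calA\notin\calE$ and let $\calS=\calA\cdot X$ be rotation-maximal. Then $\calS\in\calZ_\emptyset$ and all $\alpha_\nu>0$. Surjectivity of $D\Gamma$ at $(\calS,X)$ means that $\ker D\beta(\calS)+\range J_\calS=\TT$. Thus the matrix $H$ in~\eqref{hessian} is onto.
\end{proof}

\begin{Lemma}\label{lm:capture}
Let $\tau\geq0$, and let $\overline X$ be an accumulation point of $(Y_s)$ whose core is regular. Then only finitely many steps are shifted, and $X_k\to\overline X$ R-linearly.
\end{Lemma}

\begin{proof}
Take $0<a<\min_\nu\alpha_\nu(\calA\cdot\overline X)$. Exact steps fix $\overline X$ and are continuous there. Hence there is a ball $B$ around $\overline X$ with the following property: if $Y_s\in B$ and $\tau_s\leq a$, then all steps of cycle $s$ are exact and have $|\zeta_k|\geq a$. Since $H$ is nonsingular, we may also assume that $|f-f(\overline X)|\leq C\|\nabla f\|^2$ on $B$.

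By monotonicity, $e_s=f(\overline X)-f(Y_s)\geq0$. For the cycles just described, Lemma~\ref{lm:cycle} gives
$$e_s\geq e_s-e_{s+1}\geq c\ell_s^2\geq c'e_s,$$
where we may take $c'<1$. Thus $e_{s+1}\leq(1-c')e_s$ and $\ell_s\leq C\sqrt{e_s}$. Starting from a large $s_0$ with $Y_{s_0}\in B$, the distance traveled up to the first exit of $Y_s$ from $B$ is therefore at most $C\sqrt{e_{s_0}}$. If $Y_{s_0}$ is close enough to $\overline X$, there is no exit. Then $\ell_s$ decays geometrically, and the limit must be $\overline X$.
\end{proof}

Let $\Phi:\TT\to\TT$ be the map that applies one cycle of exact steps to a core. The next proof combines the classical energy argument for the Gauss--Seidel iteration with the cone argument from stable manifold theory.

\begin{Lemma}\label{lm:local}
Every regular saddle $\calS_*$ has an open neighborhood $\calN\subset\TT$ such that all steps of a cycle of exact steps started in $\calN$ have $\alpha_{\nu_k}>0$, and
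$$\calW=\{\calS:\ \Phi^j(\calS)\in\calN\text{ for all }j\geq0\}$$
is a Borel null set.
\end{Lemma}

\begin{proof}
Near $\calS_*$ the exact angle is $\frac12\arctan(\beta_\nu/\alpha_\nu)$. So each step is analytic there and fixes $\calS_*$. Put $J=J_{\calS_*}$. By~\eqref{hessian}, $J$ is injective, and the derivative of step $\nu$ at $\calS_*$ sends $J\xi$ to $JP_\nu\xi$, where
\begin{equation}\label{P}
P_\nu\xi=\xi+\frac{(H\xi)_\nu}{2\alpha_\nu}\,\mathbf e_\nu
\end{equation}
and $\mathbf e_\nu$ is a coordinate vector. Hence $M=D\Phi(\calS_*)$ satisfies $MJ=JL$ with $L=P_{\nu_N}\cdots P_{\nu_1}$.

For $Q(\xi)=\xi^TH\xi$ we have $Q(P_\nu\xi)-Q(\xi)=(H\xi)_\nu^2/(2\alpha_\nu)$. So the quadratic form $Q(L\xi)-Q(\xi)$ is nonnegative. It vanishes only if no step moves $\xi$, that is, only if $H\xi=0$. It is therefore positive definite, and $Q(L\xi)\geq(1+c)Q(\xi)$ for some $c>0$. Choosing $\xi$ with $Q(\xi)>0$, we see that $L^j\xi$ grows geometrically. Thus $L$, and hence $M$, has an eigenvalue of modulus greater than one.

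Write $\TT=T_+\oplus T_-$, where $T_+\neq\{0\}$ and $T_-$ are the spectral subspaces of $M$ for moduli $>1$ and $\leq1$. There are norms on these subspaces and numbers $1<\lambda<\mu$ with $|Mv|\geq\mu|v|$ on $T_+$ and $|Mv|\leq\lambda|v|$ on $T_-$. Use the maximum of the two norms on $\TT$. Let $\calN$ be a small ball around $\calS_*$ on which $\Phi-M$ has Lipschitz constant at most $(\mu-\lambda)/2$. If the difference $v$ of two points of $\calN$ satisfies $|v_-|\leq|v_+|$, then the difference $v'$ of their images satisfies
$$|v'_-|\leq\tfrac{\lambda+\mu}2|v_+|\leq|v'_+|.$$
If two distinct points of $\calW$ differed by a vector of $T_+$, the difference of their orbits would thus be unbounded, which is impossible. So the Borel set $\calW$ meets each translate of $T_+$ in at most one point. It is null by Fubini's theorem.
\end{proof}

We now describe all finite runs at once. Fix arbitrary shifts $t_1,t_2,\ldots\geq0$. For $z\in\CC\setminus\{0\}$ let $R_\nu[z]$ be obtained from $R_\nu(\phi)$ by substituting
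$$\cos\phi=\frac{z+z^{-1}}2,\qquad\sin\phi=\frac{z-z^{-1}}{2\ii}.$$
The polynomials $\alpha_\nu,\beta_\nu$ and the product $\calS\cdot X$ extend to complex arguments, without conjugation. Set $\calV_0=\TT_\CC\times\CC$, with points $(\calA,u)$, and $F_0(\calA,u)=\calA$. The variable $u$ scales the shifts. Define recursively
\begin{align*}
a_k^\pm&=\alpha_{\nu_k}(F_{k-1})+t_ku\pm\ii\beta_{\nu_k}(F_{k-1}),\\
\calV_k&=\{(v,z)\in\calV_{k-1}\times\CC:\ a_k^+(v)a_k^-(v)\neq0,\ z^4=a_k^+(v)/a_k^-(v)\},\\
F_k(v,z)&=F_{k-1}(v)\cdot R_{\nu_k}[z].
\end{align*}
Then $\calV_k$ is a four-sheeted covering of $\calV_{k-1}\setminus\{a_k^+a_k^-=0\}$. It is a complex manifold with local coordinates $(\calA,u)$, and $F_k$ is holomorphic.

Let $\calM_k\subset\calV_k$ consist of the points with $\calA$ real and $u=1$. It is a real analytic manifold with local coordinate $\calA$. By induction, on $\calM_k$ all $z_j$ have modulus one and $F_k$ is real. A run with $X_0=I$, shifts $t_j$ and $\zeta_j+t_j\neq0$ for $j\leq k$ gives the point
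\begin{equation}\label{run}
v=(\calA,1,e^{\ii\phi_1},\ldots,e^{\ii\phi_k})\in\calM_k,\qquad F_k(v)=\calA^{(k)}.
\end{equation}

\begin{Lemma}\label{lm:connected}
For every cyclic ordering, all shifts and every $k\geq1$, the function $a_k^+a_k^-$ is not identically zero on $\calV_{k-1}$, and $\calV_k$ is connected.
\end{Lemma}

\begin{proof}
We use induction on $k$, starting from the connected space $\calV_0$. It is enough to find a loop in $\calV_{k-1}\setminus\{a_k^+a_k^-=0\}$ along which $a_k^+/a_k^-$ winds once around zero. Indeed, this set is then the complement of a proper analytic subset of a connected complex manifold, so it is connected. Continuation along the loop multiplies $z$ by $\ii$, so it joins all four sheets.

Let $\nu_k=(m,p,q)$ and $\Pi=\{p,q\}$. We will construct an affine space $\calZ\subset\TT_\CC$, in which some entries are free and the others are fixed, and numbers $z_1,\ldots,z_{k-1}\in\{1,\ii\}$. When the rotations $R_{\nu_j}[z_j]$ are applied in turn to $\calS\in\calZ$, the following will hold.
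\begin{itemize}
\item[(A)] Just before each step $j<k$ we have $\beta_{\nu_j}=0$, and $\alpha_{\nu_j}$ is a nonzero polynomial in at most two free entries of $\calS$.
\item[(B)] Just before step $k$, the entries $\sigma_p,\sigma_q,x_{\nu_k},y_{\nu_k}$ are, up to sign, distinct free entries of $\calS$, except that one of $\sigma_p,\sigma_q$ may be identically zero.
\end{itemize}

Assume this for the moment. By (A), the point $(\calS,0,z_1,\ldots,z_{k-1})$ lies in $\calV_{k-1}$ whenever the polynomials in (A) are nonzero at $\calS$, because then $a_j^+/a_j^-=1=z_j^4$. By~\eqref{factor}, each of $a_k^+$ and $a_k^-$ is there a product of two linear forms in the free entries. By (B), these four forms are pairwise nonproportional, and each involves at least three free entries. So the first factor of $a_k^+$ divides none of the other three forms and none of the polynomials in (A). Hence there is a point of $\calZ$ at which this factor vanishes and all these other functions do not. A small circle around that point, in a complex line transversal to the zero set of the factor, gives the required loop.

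It remains to construct $\calZ$. Call a step \emph{remote} if its index pair is disjoint from $\Pi$.

\emph{Case 1: all steps $j<k$ are remote.} Let the entries with all indices in $\Pi$ be free. Let $\sigma_l=1$ for $l\notin\Pi$, and let all other entries be zero. Take all $z_j=1$. Each step $j<k$ has $\beta_{\nu_j}=0$ and $\alpha_{\nu_j}=2$, so (A) and (B) hold.

\emph{Case 2: some step is not remote.} Let $h<k$ be the last such step, and let $m'$ be its mode. Between two occurrences of $\nu_k$ the pair $\Pi$ occurs in another mode, so $\nu_h\neq\nu_k$. Statement (B) is symmetric in $p$ and $q$. We may therefore write the pair of step $h$ as $\{p,r\}$, where
$$r\notin\Pi,\qquad\text{or}\qquad r=q\text{ and }m'\neq m.$$
Let $\sigma_p=\sigma_q=0$, and let $\sigma_l=1$ for $l\notin\Pi$. Let an off-diagonal entry be free if at least two of its $d$ indices, counted with repetition, lie in $\Pi$. Let it be zero otherwise. Take $z_h=\ii$ and $z_j=1$ for $j\neq h$.

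For $\calS\in\calZ$ every $\beta_\nu$ is zero. If the pair of $\nu$ is $\Pi$, then $\alpha_\nu=-x_\nu^2-y_\nu^2$ with both entries free. If the pair meets $\Pi$ in one index, then $\alpha_\nu=1-w^2$ for a free entry $w$. If it is disjoint from $\Pi$, then $\alpha_\nu=2$. This proves (A) for $j\leq h$.

Step $h$ is a rotation by $\pi/2$. Up to sign, it interchanges slices $p$ and $r$ in mode $m'$. Consider the positions with no index in $\Pi$. Those with index $r$ in mode $m'$ receive an entry with exactly one index in $\Pi$, which is zero. The others are unchanged. So on these positions the new tensor is diagonal, with $\sigma_l=1$ except that $\sigma_r=0$ if $r\notin\Pi$. The steps $h<j<k$ are remote, and hence have $\beta_{\nu_j}=0$ and $\alpha_{\nu_j}\in\{1,2\}$. This proves (A).

The four entries in (B) have all their indices in $\Pi$. They come from four distinct entries of $\calS$ with at least $d-1\geq2$ indices in $\Pi$. Such an entry is free unless it is the old $\sigma_p$ or $\sigma_q$. If $r\notin\Pi$, the old $\sigma_p$ moves to a position containing $r$, and $\sigma_q$ stays in place. If $r=q$, they move to the positions of $x_{(m',p,q)}$ and $y_{(m',p,q)}$, which are not among the four because $m'\neq m$. This proves (B).
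\end{proof}

The slice $u=0$ of $\calV_k$, and the restriction of $F_k$ to it, do not depend on the shifts. Let $\varrho_k$ be the largest rank of $\partial F_k/\partial\calA$ on this slice, and put
$$\varrho=\min_{k\geq1}\varrho_k.$$

\begin{Lemma}\label{lm:rank}
\begin{itemize}
\item[(a)] For all shifts and all $k$, at almost every point of $\calM_k$ the map $F_k$ has rank at least $\varrho$, and $a_{k+1}^+\neq0$.
\item[(b)] There is $K_0$ such that $\Phi^{K_0}$ has rank at most $\varrho$ at every core for which all its $K_0N$ steps have $\alpha_{\nu_k}>0$.
\end{itemize}
\end{Lemma}

\begin{proof}
The scalings $(\calA,u,z_1,\ldots,z_k)\mapsto(\lambda\calA,\lambda^2u,z_1,\ldots,z_k)$, $\lambda\in\CC\setminus\{0\}$, preserve $\calV_k$. They multiply $F_k$ by $\lambda$ and $a_{k+1}^\pm$ by $\lambda^2$, and they leave $\partial F_k/\partial\calA$ unchanged.

Let $\psi\not\equiv0$ be holomorphic on $\calV_k$, with a zero set that is invariant under these scalings. We claim that $\psi\neq0$ almost everywhere on $\calM_k$. Otherwise, by real analyticity, $\psi$ vanishes on an open subset of $\calM_k$. It then vanishes on an open subset of the complex slice $u=1$ and, by scaling, on an open subset of $\calV_k$. Since $\calV_k$ is connected, $\psi\equiv0$, a contradiction.

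Some $\varrho\times\varrho$ minor of $\partial F_k/\partial\calA$ is nonzero at a point with $u=0$. Applying the claim to this minor and to $a_{k+1}^+a_{k+1}^-$ proves (a).

For (b), choose $k$ with $\varrho_k=\varrho$ and $K_0$ with $K_0N\geq k$. Near a core as in (b), all steps are analytic, and the composition of the first $k$ steps agrees with $F_k$ on one sheet of the slice $u=0$. Its rank is at most $\varrho$. The chain rule completes the proof.
\end{proof}

\begin{Lemma}\label{lm:pullback}
Let $\calW$ be as in Lemma~\ref{lm:local}. For every $K$ and all shifts $t_1,\ldots,t_{KN}$, the set $\{v\in\calM_{KN}:F_{KN}(v)\in\calW\}$ is null.
\end{Lemma}

\begin{proof}
Let $F$ be the restriction of $F_{KN}$ to $\calM_{KN}$, and let $\Psi=\Phi^{K_0}$. The set
$$\calN'=\{\calS:\ \Phi^j(\calS)\in\calN\text{ for }0\leq j\leq K_0\}$$
is open and contains $\calW$. For $\calS\in\calN'$,
\begin{equation}\label{invariance}
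\calS\in\calW\quad\Longleftrightarrow\quad\Psi(\calS)\in\calW.
\end{equation}
Extend the shifts by $K_0N$ zeros. Appending the exact steps identifies $F^{-1}(\calN')$ with an open subset of $\calM_{(K+K_0)N}$, and identifies $\Psi\circ F$ with $F_{(K+K_0)N}$. By Lemma~\ref{lm:rank}(a), $\Psi\circ F$ has rank at least $\varrho$ at almost every $v\in F^{-1}(\calN')$. It suffices to show that $F^{-1}(\calW)$ is null near each such $v$.

By Lemma~\ref{lm:rank}(b), $\Psi$ has rank at most $\varrho$ on $\calN'$. Its rank at $F(v)$ is at least $\varrho$, so it has constant rank $\varrho$ near $F(v)$. By the rank theorem there is a neighborhood $B\subset\calN'$ of $F(v)$ such that $\Sigma=\Psi(B)$ is an embedded manifold of dimension $\varrho$ and $\Psi:B\to\Sigma$ is a surjective submersion. Near $v$, the map $\Psi\circ F$ is also a submersion into $\Sigma$.

By~\eqref{invariance}, the preimage of $\calW\cap\Sigma$ in $B$ is $\calW\cap B$, which is null. A submersion is locally a coordinate projection, so Fubini's theorem shows that $\calW\cap\Sigma$ is null \emph{in $\Sigma$}. For the same reason its preimage under $\Psi\circ F$ is null near $v$. By~\eqref{invariance}, this preimage coincides with $F^{-1}(\calW)$ near $v$.
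\end{proof}

We can now prove both theorems.

\begin{proof}[Proof of Theorem~\ref{tm:main}]
(i) Let $f_*=\lim f(X_k)$ and $e_s=f_*-f(Y_s)$. By Lemma~\ref{lm:cycle},
\begin{equation}\label{descent}
e_s-e_{s+1}\geq c\tau_s\ell_s^2\geq c'\tau_s\|\nabla f(Y_s)\|^2.
\end{equation}
If some $e_s$ is zero, all later angles vanish and the sequence is eventually constant. Suppose that all $e_s>0$.

The \L ojasiewicz inequality~\cite{Loj} states that near any point $\overline X$ a real analytic function satisfies $\|\nabla f\|\geq c|f-f(\overline X)|^\theta$ for some $\theta\in(0,1)$. The exponent may be increased. Covering the compact set $\{f=f_*\}$ by finitely many such neighborhoods, we obtain $\theta\in(\frac12,1)$ with $\|\nabla f(Y_s)\|\geq ce_s^\theta$ for all large $s$. Put $\kappa=1/(2\theta-1)>1$. Convexity of $x\mapsto x^{-1/\kappa}$ and~\eqref{descent} give
$$e_{s+1}^{-1/\kappa}-e_s^{-1/\kappa}\geq\kappa^{-1}e_s^{-2\theta}(e_s-e_{s+1})\geq c\tau_s.$$
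Summing, we get $e_s\leq C(s^{-1}\log s)^\kappa$ for large $s$. By~\eqref{descent} and the Cauchy--Schwarz inequality,
$$\sum_{s=K}^{2K-1}\ell_s\leq C(Ke_K\log K)^{1/2}\leq CK^{-(\kappa-1)/2}(\log K)^{(\kappa+1)/2}.$$
Adding these bounds for $K,2K,4K,\ldots$ yields $\sum_{s\geq K}\ell_s=O(K^{-\gamma})$ for every $0<\gamma<(\kappa-1)/2$. This proves convergence and the rate. In both cases the limit core is rotation-maximal by Lemma~\ref{lm:cycle}(c).

(ii) Take $\calE$ from Lemma~\ref{lm:generic}. For $\calA\notin\calE$ the limit core is regular, and Lemma~\ref{lm:capture} applies.

(iii) The map $\calA\mapsto\calA\cdot X_0$ preserves measure, so we may assume $X_0=I$. The set of regular saddles is covered by countably many neighborhoods $\calN_1,\calN_2,\ldots$ from Lemma~\ref{lm:local}. Let $\calW_1,\calW_2,\ldots$ be the corresponding null sets.

Let $\calA\notin\calE$, and suppose that the Hessian at $X_*$ is not negative definite. Then the limit core is a regular saddle, so it lies in some $\calN_j$. By (ii), $\calA^{(KN)}\in\calW_j$ for all large $K$. By~\eqref{run}, $\calA$ is the projection of a point of the null set in Lemma~\ref{lm:pullback}, for this $j$, such a $K$, and the shifts used in the run. The projection $\calM_{KN}\to\TT$ is a local diffeomorphism, so it maps null sets to null sets. For each $K$ there are at most $2^{KN}$ possible sequences of shifts. Hence all such $\calA$ lie in a countable union of null sets.
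\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:plain}]
Again let $X_0=I$. If $k$ is the first step with $\zeta_k=0$, then~\eqref{run} gives a point of $\calM_{k-1}$ with $a_k^+=0$. By Lemma~\ref{lm:rank}(a), for almost every $\calA$ this never happens. We may also assume that $\calA\notin\calE$.

Suppose that (b) fails. If some $\ell_s$ is zero, so are all later ones. Hence in any case $\liminf\ell_s=0$. By compactness and Lemmas~\ref{lm:cycle}(c) and~\ref{lm:generic}, $(Y_s)$ has an accumulation point with a regular core. By Lemma~\ref{lm:capture}, the iterates converge to it R-linearly. The proof of Theorem~\ref{tm:main}(iii), with all shifts zero, shows that this core is a regular saddle only for a null set of tensors.
\end{proof}

\begin{Remark}
Convergence to a stationary point, with the rate in Theorem~\ref{tm:main}(i), persists if Algorithm~\ref{agm} also skips the steps that violate~\eqref{oldpivot}. Only Lemma~\ref{lm:cycle}(b) needs a new argument. Let $b=\|\beta(\calA\cdot Y_s)\|_\infty$ be attained at $\nu$. If step $\nu$ is performed in cycle $s$, then $b\leq C\ell_s$ as before. If it is skipped, then $\|\Lambda_m\|_2\leq\frac{n-1}2\|\beta\|_\infty$ and $\eta\leq\frac2n$ give $b-C\ell_s\leq(1-\frac1n)(b+C\ell_s)$. Hence $b\leq2nC\ell_s$.
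\end{Remark}

\section{An example}\label{sec:example}

We now show that condition~\eqref{oldpivot} alone does not ensure stationarity. The construction is modeled on Powell's example~\cite{Powell}, in which coordinate search approaches six edges of a cube.

\begin{Theorem}\label{tm:example}
There is a tensor $\calA\in\RR^{4\times4\times4}$ such that, for every $0\leq\eta\leq2/n$, the method of~\cite[Algorithm~2.1]{B} with identity initialization and row-wise or column-wise ordering has exactly six accumulation points. None of them is stationary.
\end{Theorem}

\begin{proof}
Let $\calB$ have the nonzero entries
$$\calB_{111}=10,\qquad\calB_{134}=\calB_{214}=\calB_{231}=-6,\qquad\calB_{122}=\calB_{313}=\calB_{441}=9.$$
We find a suitable starting point $X_0$ for $\calB$ and then take $\calA=\calB\cdot X_0$. Consider the points
$$X(a,b,c)=\big(R(1,2,a),R(1,3,b),R(1,4,c)\big),\qquad\sin a\sin b\sin c\neq0.$$
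The core $\calB\cdot X(a,b,c)$ is supported on $\{1,2\}\times\{1,3\}\times\{1,4\}$ and the positions $122$, $222$, $313$, $333$, $441$, $444$. Its diagonal entries are
$$\sigma_1=10\cos a\cos b\cos c-6(\cos a\sin b\sin c+\sin a\cos b\sin c+\sin a\sin b\cos c),$$
$\sigma_2=-9\sin a$, $\sigma_3=-9\sin b$ and $\sigma_4=-9\sin c$.

The positions in the support with exactly two equal indices are $211$, $122$, $131$, $313$, $114$, $441$. They belong to the triples $(1,1,2)$, $(2,1,3)$, $(3,1,4)$, which we call active. Every other triple has $x_\nu=y_\nu=0$ and $\zeta_\nu>0$. Its step does nothing, whether or not it is skipped. Each $\Lambda_m$ has at most one pair of nonzero entries, so the active triples always satisfy~\eqref{oldpivot}. Thus the method maximizes the symmetric function
$$g(a,b,c)=\sigma_1^2+81(\sin^2a+\sin^2b+\sin^2c)$$
exactly in $a$, $b$ and $c$ in turn.

As a function of $a$, $g$ equals a constant plus $\frac12\re(\omega(b,c)e^{-2\ii a})$, where
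$$\omega(b,c)=\big(2\cos(b-c)+8\cos(b+c)-6\ii\sin(b+c)\big)^2-81.$$
We look for angles $\theta_j=(-1)^j(\frac\pi6-\epsilon_j)$, with small $\epsilon_j>0$ tending to zero, such that
\begin{equation}\label{recursion}
\omega(\theta_j,\theta_{j+1})\neq0,\qquad2\theta_{j+2}=\arg\omega(\theta_j,\theta_{j+1}),\qquad j\geq0.
\end{equation}
Since $\omega(\frac\pi6,-\frac\pi6)=0$, the function $\Omega(\epsilon,\lambda)=\epsilon^{-1}\omega(\frac\pi6-\epsilon,-\frac\pi6+\lambda\epsilon)$ is analytic at $\epsilon=0$ as well. A first-order expansion gives
$$\Omega(0,\lambda)=18\big(\sqrt3(1+\lambda)+6\ii(1-\lambda)\big).$$
At $\lambda=\frac13$ its argument equals $\frac\pi3$ and has a nonzero derivative in $\lambda$. By the implicit function theorem, for small $\delta>0$ there is a continuous function $\lambda:[0,\delta]^2\to[\frac14,\frac12]$ such that $\Omega(\epsilon,\lambda(\epsilon,\epsilon'))$ is nonzero and has argument $\frac\pi3-2\epsilon'$. Because $\omega(-b,-c)=\overline{\omega(b,c)}$, relation~\eqref{recursion} follows from
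\begin{equation}\label{fixedpoint}
\epsilon_0=\delta,\qquad\epsilon_{j+1}=\epsilon_j\,\lambda(\epsilon_j,\epsilon_{j+2}),\qquad j\geq0.
\end{equation}
The right-hand sides of~\eqref{fixedpoint} define a continuous map of the compact convex set $\prod_{j\geq0}[4^{-j}\delta,2^{-j}\delta]\subset\ell^\infty$ into itself. Schauder's fixed point theorem gives a solution.

Take $X_0=X(-\frac\pi6,\theta_0,\theta_1)$. By~\eqref{recursion}, the active steps set $a=\theta_2$, $b=\theta_3$, $c=\theta_4$, $a=\theta_5$, and so on. Each of them rotates by an angle close to $\pm\frac\pi3$. The accumulation points correspond to the six points of $\{\pm\frac\pi6\}^3$ whose coordinates are not all equal. We have $\omega(\frac\pi6,\frac\pi6)=-72-36\sqrt3\,\ii$, and so
$$\frac{\partial g}{\partial a}\Big(-\frac\pi6,\frac\pi6,\frac\pi6\Big)=\operatorname{Im}\big((-72-36\sqrt3\,\ii)e^{\ii\pi/3}\big)=-54\sqrt3.$$
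Since $g$ is symmetric and even, none of the six points is stationary.
\end{proof}

The step that fails in~\cite{B} is in the proof of Lemma~3.4. It uses~\eqref{oldpivot} in a mode whose partial gradient is nonzero, whereas the current pair may have been accepted in another mode. In the example, a rotation in another mode makes the large partial gradient almost vanish just before its pivot is reached.

\section{Diagonalizable and antisymmetric tensors}\label{sec:special}

Diagonalizable tensors show why it is useful that the late steps are exact. Suppose that Algorithm~\ref{agm} converges to a point $X_*$ whose core is diagonal, with at most one zero diagonal entry. Then all $\alpha_\nu>0$. The only entries of $J_\calS\mathbf e_\nu$ that can be nonzero are $x_\nu=-\sigma_p$ and $y_\nu=\sigma_q$. By~\eqref{hessian}, $H$ is diagonal and negative definite, so by Lemma~\ref{lm:capture} the late steps are exact. The map $P_\nu$ in~\eqref{P} sets coordinate $\nu$ to zero. Hence the derivative $L$ of a cycle at $X_*$ vanishes, and
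$$\|Y_{s+1}-X_*\|\leq C\|Y_s-X_*\|^2\qquad\text{for all large }s.$$
With a permanent shift $t>0$, the derivative of a cycle would instead have the nonzero eigenvalues $t/(\alpha_\nu+t)$.

Antisymmetric tensors show that the exceptional set in Theorem~\ref{tm:main}(iii) cannot be removed. As noted in~\cite{B}, all their entries with a repeated index are zero, so every $\zeta_\nu$ vanishes. With $X_0=I$ the iterates never move, and they stay at a global minimizer of $f$.

\end{document}
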